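# A universal counterexample and a stability criterion for concave trace-form entropies under data-processing distances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study entropies $S(p)=\sum_i g(p_i)$, with $g\not\equiv0$ continuous, concave and vanishing at 0 and 1, when the $\ell^1$ norm in Lesche's condition is replaced by any distance obeying the data processing inequality. We construct a single $g$, analytic on $]0,1]$, whose entropy is the most unstable of the class for all these distances at once. We also give a necessary and sufficient condition for stability, valid for every such $g$ and every such distance. It follows from a dimension-free inequality: if $\omega$ is the normalized modulus of continuity on two-level distributions, the full modulus is $O\big(\omega\ln(1/\omega)/\ln\ln(1/\omega)\big)$ as $\omega\to0$. This order is optimal over the class, and it improves to $14\,\omega$ for $f$-divergences.

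A probability distribution is known only to finite precision, so an entropy can be measured only if nearby distributions have nearby entropies, whatever the size of the system. Lesche [1] formulated this requirement with the $\ell^1$ norm. Curado and Nobre [2] argued that it holds for $S(p)=\sum_i g(p_i)$ when $g$ is concave and analytic. El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [3] showed that it fails for $g_0(x)=\sin\big(\pi/(1-\ln x)\big)$, which is concave and analytic on $]0,1]$, and concluded that further hypotheses are needed. Hanel and Thurner [4] then gave a criterion in terms of $\lim_{x\to0}g(zx)/g(x)$, when this limit exists. The exact $\ell^1$ modulus of continuity was found by Hanson and Datta [5] and by Pinelis [6], and it settles the $\ell^1$ question for concave $g$. It is attained on two-level distributions, which have one distinguished probability and all the others equal. Reeb and Wolf [7] showed that these distributions are also extremal for the Shannon entropy under a relative entropy constraint.

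The $\ell^1$ norm has been justified as a measure of experimental distinguishability [8]. However, many other quantities share the basic property of such a measure, which is that processing the data cannot increase it. It is therefore natural to ask whether a more demanding distance restores the stability of all concave entropies, and which entropies are stable for a given distance. This letter answers both questions for all data-processing distances.

The example of [3] does not answer the first question, since it becomes stable for a suitable $f$-divergence. The example given here remains unstable for every distance that fails to force all the ratios $p_i/q_i$ uniformly to 1, and for the other distances no counterexample exists (Proposition 7). The second question is answered by Proposition 6, whose $\ell^1$ case already follows from [5,6]. The difficulty is that two-level distributions are no longer extremal in general, even up to a constant factor. Proposition 5 determines the order of the largest possible loss.

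We call $g$ *admissible* if it is continuous and concave on $[0,1]$, $g(0)=g(1)=0$ and $g\not\equiv0$. On distributions with $N\ge2$ states, $S=S_g$ is then concave and nonnegative. Its maximum $S_{N,\max}=Ng(1/N)$ is positive and nondecreasing in $N$. We write $p(A)=\sum_{i\in A}p_i$ and

$$\pi_N(a)=\Big(1-a,\frac a{N-1},\dots,\frac a{N-1}\Big),\qquad 0\le a\le1 .$$

We also set $\Psi(0)=0$ and

$$\Psi(t)=t\,\frac{L}{\ln L},\qquad L=4+\ln\frac1t,\qquad 0<t\le1 .$$

The function $\Psi$ is continuous and increasing, and $\Psi(t)\ge t$.

Three elementary properties of a concave nondecreasing function $\varphi$ on $[0,\infty[$ will be used:

(C1) for $z\ge0$, $\varphi(x+z)-\varphi(x)$ is nonincreasing in $x$;

(C2) for $a\ge b\ge0$, $(\varphi(sa)-\varphi(sb))/s$ is nonincreasing in $s>0$;

(C3) for $K,z\ge0$, $\varphi(x+Kz)-\varphi(x)\le\max(1,K)\,(\varphi(x+z)-\varphi(x))$.

**Lemma 1.** Let

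$$\varphi_k(u)=\frac{u}{(1+u^k)^{1/k}},\qquad H(x)=\sum_{k\ge1}\frac{\varphi_k(2^{k^2}x)}{k!},\qquad h(x)=H(x)-xH(1).$$

Then $h$ is admissible, it is analytic with $h''<0$ on $]0,1]$, and

$$\lim_{k\to\infty}\ \sup_{0\le u\le2^k}\big|k!\,h(2^{-k^2}u)-\min(u,1)\big|=0. \tag{1}$$

*Proof*

We have $\varphi_k'(u)=(1+u^k)^{-1-1/k}$, so $\varphi_k''<0$ for $u>0$. Moreover,

$$2^{-1/k}\min(u,1)\le\varphi_k(u)\le\min(u,1).$$

The series therefore converges uniformly, and $h$ is admissible.

Fix $x_0>0$. For large $k$, the function $\big(1+(2^{k^2}z)^{-k}\big)^{-1/k}$ extends $\varphi_k(2^{k^2}x)$ holomorphically to the disc $|z-x_0|<x_0/2$ and is bounded there by 2. The finitely many other terms are analytic near $x_0$. So $h$ is analytic at $x_0$, and termwise differentiation gives $h''(x_0)<0$.

Now let $k\ge2$ and $0\le u\le2^k$, and consider the series for $k!\,H(2^{-k^2}u)$. Its term of index $k$ tends uniformly to $\min(u,1)$. The terms of larger index sum to at most $1/k$. The term of index $j=k-i$, with $i\ge1$, is at most

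$$k^i\,2^{\,k-i(k+j)}\le\big(k2^{-k/2}\big)^i ,$$

and the sum of these bounds tends to 0. Finally, the linear part of $h$ contributes at most $k!\,2^{k-k^2}H(1)$, which tends to 0. ∎

**Lemma 2.** Let $g$ be admissible and $N\ge2$. There are continuous, concave, nondecreasing functions $G,V$ on $[0,\infty[$, vanishing at 0, and a constant $C$, such that:

i) for every distribution $p$ with $N$ states,

$$\frac{S(p)}{S_{N,\max}}=\frac2N\sum_iG(Np_i)+2V\big(1-\max_ip_i\big)-C;$$

ii) for $0\le b\le a\le1$,

$$[G(a)-G(b)]+[V(a)-V(b)]\le\frac{S(\pi_N(a/2))-S(\pi_N(b/2))}{S_{N,\max}} .$$

In particular, $G(1)\le1$.

*Proof*

i) Let $\gamma$ be the slope of a supporting line of $g$ at $1/2$. The concave function $\tilde g(x)=g(x)-\gamma x$ is maximal at $1/2$. For $x\ge0$ put

$$u(x)=\tilde g\big(\min(x,\tfrac12)\big),\qquad v(x)=\tilde g\big(1-\min(x,\tfrac12)\big)+\gamma .$$

Both functions are continuous, concave, nondecreasing and zero at 0. At most one $p_i$ exceeds $1/2$, so

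$$S(p)=\sum_i\tilde g(p_i)+\gamma=\sum_iu(p_i)+v\big(1-\max_ip_i\big)-u(\tfrac12).$$

Take $G(x)=Nu(x/N)/(2S_{N,\max})$ and $V=v/(2S_{N,\max})$.

ii) With $n=N-1$, the last identity gives $S(\pi_N(a/2))=n\,u\big(a/(2n)\big)+v(a/2)$. Since $1/N\ge1/(2n)$, (C2) yields

$$\frac N2\Big[u\Big(\frac aN\Big)-u\Big(\frac bN\Big)\Big]\le n\Big[u\Big(\frac a{2n}\Big)-u\Big(\frac b{2n}\Big)\Big],\qquad \frac{v(a)-v(b)}2\le v\Big(\frac a2\Big)-v\Big(\frac b2\Big).$$

Adding these inequalities proves ii). The choice $a=1$, $b=0$ gives $G(1)\le1$. ∎

The next lemma is the main estimate. The sequence in its proof adapts the discretization of quasi-concave functions used in interpolation theory [9].

**Lemma 3.** Let $G$ be continuous, concave and nondecreasing on $[0,\infty[$, with $G(0)=0$ and $G(1)\le1$. Let $0<\omega\le1$, and let $p,q$ be distributions with $N$ states such that

$$G(s\,p(A))-G(s\,q(A))\le\omega\qquad\text{for all }A\subset\{1,\dots,N\}\text{ and }s\in[0,1].$$

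Then

$$\frac1N\sum_i\big[G(Np_i)-G(Nq_i)\big]\le19\,\Psi(\omega).$$

*Proof*

a) It suffices to bound the sum over $I=\{i:p_i>q_i\}$. Choose $c>0$ with $G(c)\le\omega$, and define for $x\ge0$

$$\theta(x)=\max\Big\{c,\ \ \omega\min(x,1),\ \ \max_{A\subset I}\,(p(A)-q(A))\min\Big(1,\frac x{q(A)}\Big)\Big\},$$

where the last minimum is 1 if $q(A)=0$.

The function $\theta$ is positive, continuous, nondecreasing, and constant on $[1,\infty[$. The ratio $\theta(x)/x$ is nonincreasing. We have $\theta(1)\ge\omega$, and $p(A)-q(A)\le\theta(q(A))$ for $A\subset I$. Furthermore,

$$G(x+\theta(x))-G(x)\le\omega\qquad(x\ge0). \tag{2}$$

We check (2) for each term of the maximum.

- For the term $c$, it follows from (C1).
- For the second term, $G((1+\omega)x)-G(x)\le\omega G(x)\le\omega$ when $x\le1$, and (C1) covers $x>1$.
- For the term associated with $A$, use the hypothesis with $s=x/q(A)$ when $x<q(A)$. When $x\ge q(A)$, use $s=1$ and (C1).

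b) Put $t_0=0$ and write $\theta_k=\theta(t_k)$. As long as $2\theta_k\le\theta(1)$, let $t_{k+1}$ be the least $t\ge\theta_k$ with $\theta(t)\ge2\theta_k$. This gives a finite sequence $t_0<\dots<t_K$, with $2\theta_K>\theta(1)$ and $t_k<1$ for $k<K$.

Call step $k$ *doubling* if $\theta_{k+1}=2\theta_k$. By continuity of $\theta$, a step that is not doubling has $t_{k+1}=\theta_k$.

Every step after a doubling step is doubling. Indeed, suppose that step $k$ is doubling and step $k+1$ is not. Then $t_{k+2}=\theta_{k+1}=2\theta_k\le2t_{k+1}$. Hence $\theta_{k+2}\le\theta(2t_{k+1})\le2\theta_{k+1}$, a contradiction.

We claim that, for $j\ge0$, $k+j\le K$, $x\ge t_k$ and $z\ge0$,

$$G(x+z)-G(x)\le\omega\Big(j+1+\frac{2^jz}{\theta_{k+j}}\Big). \tag{3}$$

By (C1) we may take $x=t_k$. We use induction on $j$. The case $j=0$ follows from (2) and (C3). Let $j\ge1$. If step $k$ is doubling, then $\theta_{k+j}=2^j\theta_k$, and the case $j=0$ suffices. Otherwise $t_{k+1}\le t_k+\theta_k$, so (2) gives

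$$G(t_k+z)-G(t_k)\le\omega+G(t_{k+1}+z)-G(t_{k+1}),$$

and the induction hypothesis applies at $k+1$.

c) For $1\le k\le K-1$, let

$$A_k=\{i\in I:t_{k-1}\le Nq_i<t_k\},\qquad w_k=|A_k|/N,$$

and let $B$ be the rest of $I$. We apply (3) with $x=Nq_i$ and $z=N(p_i-q_i)$.

On $A_k$ we start from $t_{k-1}$ and take $j=2$. Since $q(A_k)\le w_kt_k$, this set contributes at most $\omega\big(3w_k+4\theta(w_kt_k)/\theta_{k+1}\big)$.

On $B$ we start from $t_{K-1}$ with $j=1$, or from $t_0$ with $j=0$ if $K=0$. Since $p(B)-q(B)\le\theta(1)<2\theta_K$, this set contributes at most $\omega(2|B|/N+4)$. Therefore

$$\frac1N\sum_{i\in I}\big[G(Np_i)-G(Nq_i)\big]\le\omega(7+4Z),\qquad Z=\sum_{k=1}^{K-1}\frac{\theta(w_kt_k)}{\theta_{k+1}} . \tag{4}$$

d) Fix $\Lambda\ge2$. The numbers $r_k=\theta_k/t_k$, $1\le k\le K-1$, are nonincreasing and at least $\theta(1)\ge\omega$. Split $\{1,\dots,K-1\}$ into maximal intervals on which $\lfloor\log_\Lambda r_k\rfloor$ is constant. Let $j_1<\dots<j_R$ be their first elements, and $m_1>\dots>m_R\ge\lfloor\log_\Lambda\omega\rfloor$ the corresponding constants.

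If $k$ lies in the interval starting at $j$, the monotonicity of $\theta(x)$ and of $\theta(x)/x$ gives

$$\theta(w_kt_k)\le\theta_j+w_kt_kr_j\le\theta_j+\Lambda w_k\theta_k .$$

Since $\theta_{k+1}\ge2\theta_k$ and $\sum w_k\le1$, we obtain

$$Z\le\frac\Lambda2+2\sum_{l=1}^R\frac{\theta_{j_l}}{\theta_{j_l+1}} .$$

Each ratio in this sum is at most $1/2$. For $l<R$, the inequalities $\theta_{j_l}\le t_{j_l+1}$ and $j_l+1\le j_{l+1}$ also give

$$\frac{\theta_{j_l}}{\theta_{j_l+1}}\le\frac1{r_{j_l+1}}\le\Lambda^{-m_{l+1}} .$$

So the ratios with $l<R$ and $m_{l+1}\ge1$ sum to at most 1. There are at most $3+\log_\Lambda(1/\omega)$ other ratios. Hence $Z\le\Lambda/2+5+\log_\Lambda(1/\omega)$.

Take $\Lambda=\sqrt L$ with $L=4+\ln(1/\omega)$. The bound in (4) is then at most

$$\omega\Big(27+2\sqrt L+\frac{8L}{\ln L}\Big)\le19\,\omega\,\frac L{\ln L},$$

because $L/\ln L\ge2.88$ and $(\ln L)/\sqrt L\le2/e$ for $L\ge4$. ∎

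**Definition 4.**

A *monotone distance* assigns a value $D(p,q)\in[0,\infty]$ to every pair of distributions with the same finite number of states, in such a way that $D(p,p)=0$ and

$$D(Mp,Mq)\le D(p,q)$$

for every stochastic matrix $M$, square or not. Neither symmetry nor the triangle inequality is required.

Examples are the *$f$-divergences* $\sum_iq_if(p_i/q_i)$, where $f:\,]0,\infty[\,\to\mathbf R$ is convex, $f(1)=0$, and zero probabilities are handled by the usual limits. They include the $\ell^1$ distance.

For $\delta>0$, we call $p,q$ *$\delta$-close* if $D(p,q)\le\delta$ or $D(q,p)\le\delta$. Two numbers $a,b\in[0,1]$ are $\delta$-close if $\pi_2(a),\pi_2(b)$ are. We set

$$\Omega_N(\delta)=\sup_{p,q\ \delta\text{-close}}\frac{|S(p)-S(q)|}{S_{N,\max}},\qquad \omega_N(\delta)=\sup_{a,b\ \delta\text{-close}}\frac{|S(\pi_N(a))-S(\pi_N(b))|}{S_{N,\max}},$$

where $p,q$ have $N$ states. The *instability* of $S$ is

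$$\mathcal I(S,D)=\lim_{\delta\to0}\ \sup_{N\ge2}\Omega_N(\delta)\in[0,1].$$

We say that $S$ is *$D$-stable* if $\mathcal I(S,D)=0$. For the $\ell^1$ distance this is Lesche stability. Finally, with $a/0=\infty$, let

$$\lambda(D)=\lim_{\delta\to0}\ \sup\{a/b:\ a>0,\ a\text{ and }b\ \delta\text{-close}\}\in[1,\infty].$$

Merging states, splitting a state, and applying a binary channel give the following rules:

- if $p,q$ are $\delta$-close, so are $p(A),q(A)$;
- $\pi_N(a),\pi_N(b)$ are $\delta$-close if and only if $a,b$ are;
- if $a,b$ are $\delta$-close, so are $sa+c,\ sb+c$ whenever $s,c\ge0$ and $s+c\le1$.

**Proposition 5.**

i) For every admissible $g$, every monotone distance $D$, every $N\ge2$ and every $\delta>0$,

$$\omega_N(\delta)\le\Omega_N(\delta)\le40\,\Psi(\omega_N(\delta)).$$

ii) If $D$ is an $f$-divergence, then $\Omega_N(\delta)\le14\,\omega_N(\delta)$.

iii) There are choices of $g$, $D$, $N$ and $\delta$, with $D$ a monotone metric, for which $\omega_N(\delta)$ is positive and arbitrarily small while $\Omega_N(\delta)\ge\Psi(\omega_N(\delta))/100$.

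*Proof*

i) The first inequality follows from the second rule. Write $\omega=\omega_N(\delta)$ and take $G,V$ from Lemma 2. If $a,b$ are $\delta$-close, so are $a/2,b/2$. Lemma 2 ii) then gives

$$|G(a)-G(b)|\le\omega,\qquad|V(a)-V(b)|\le\omega. \tag{5}$$

Let $p,q$ be $\delta$-close, and let $q_j$ be the largest entry of $q$. Then

$$V\big(1-\max_ip_i\big)-V(1-q_j)\le V(1-p_j)-V(1-q_j)\le\omega .$$

By Lemma 2 i),

$$\frac{S(p)-S(q)}{S_{N,\max}}\le2\omega+\frac2N\sum_i\big[G(Np_i)-G(Nq_i)\big]. \tag{6}$$

The numbers $s\,p(A)$ and $s\,q(A)$ are $\delta$-close, so (5) provides the hypothesis of Lemma 3. The right side of (6) is thus at most $2\omega+38\Psi(\omega)\le40\Psi(\omega)$. If $\omega=0$, apply Lemma 3 with positive values tending to 0. Exchanging $p$ and $q$ completes the proof of i).

ii) Adding a multiple of $x-1$ to $f$, we may assume $f\ge0$. For $\delta$-close $p\ne q$ we have $\sum_id(p_i,q_i)\le\delta$, where $d(x,y)$ is either $yf(x/y)$ or $xf(y/x)$. In both cases $d$ is nonnegative, positively homogeneous, subadditive and zero on the diagonal. Hence

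$$d(sx+c,sy+c)\le s\,d(x,y)\qquad(s>0,\ c\ge0). \tag{7}$$

Let $I=\{i:p_i>q_i\}$ and $\tau=p(I)-q(I)>0$. Subadditivity gives $d(p(I^c),q(I^c))\le\delta$. Adding $q(I)$ to both arguments gives $d(1-\tau,1)\le\delta$.

For $i\in I$ put

$$x=Nq_i,\qquad z=N(p_i-q_i),\qquad K_i=\max\Big(1,\ \frac z\tau,\ \frac{N\,d(p_i,q_i)}\delta\Big).$$

We show that $G(x+z)-G(x)\le2K_i\omega$.

If $x>1$, then $x>q(I)$. By (C1), (C3) and (5), the increment is at most $K_i\,[G(p(I))-G(q(I))]\le K_i\omega$.

If $x\le1$, put $b=x/2$ and $a=b+z/(2K_i)\le1$. Applying (7) to $(x+z,x)$ with $s=1/(2K_i)$ gives $d(a,b)\le\delta/2$. Applying it to $(1-\tau,1)$ with $s=z/(2K_i\tau)\le1/2$ and $c=1-b-s\ge0$ gives $d(1-a,1-b)\le\delta/2$. So $a,b$ are $\delta$-close, and

$$G(x+z)-G(x)\le G(b+z)-G(b)\le2K_i\,[G(a)-G(b)]\le2K_i\omega .$$

Since $\sum_{i\in I}K_i\le3N$, the right side of (6) is at most $14\omega$.

iii) The example spreads a perturbation over many scales. A related logarithmic loss is known for the binary quantization of the Hellinger divergence [10].

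Let $r\ge2$ be an integer, and set

$$m=2^r,\qquad\kappa=1/r,\qquad\nu=1-\kappa,\qquad\varepsilon=m^{-m},\qquad\delta=4\varepsilon .$$

Take $g(x)=x^\nu-x$ and

$$D(p,q)=\max_{T\in[0,1]^N}\big|(T\cdot p)^\nu-(T\cdot q)^\nu\big| .$$

This is a metric. It is monotone because the transpose of a stochastic matrix preserves the property of having entries in $[0,1]$.

Let $N=mn+1$, and divide the states into one state labelled 0 and $m$ blocks of size $n$. Let $q$ and $p$ be uniform on block $j$, with total masses $m^{-j}$ and $m^{-j}+\varepsilon2^{-j}$ respectively, for $1\le j\le m$. State 0 carries the remaining mass, so $q_0\ge2/3$ and $p_0\ge q_0-\varepsilon$.

We first check that $D(p,q)\le\delta$. Fix $T\ne0$, and put $a=T\cdot p$ and $b=T\cdot q=m^{-s}$, with $s\ge0$ real. The mean of $T$ on block $j$ is at most $\min(1,m^{j-s})$. Hence

$$a-b\le\varepsilon\sum_j\min(1,m^{j-s})\,2^{-j}\le4\varepsilon\,2^{-s}=4\varepsilon b^\kappa ,$$

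where the ranges $j\ge s$ and $j<s$ are each bounded by a geometric series of ratio $1/2$. It follows that $a^\nu-b^\nu\le\nu b^{-\kappa}(a-b)\le4\varepsilon$. In the other direction, $b-a\le\varepsilon T_0\le2\varepsilon b$, so $b^\nu-a^\nu\le2\varepsilon$.

Next, $\varepsilon2^{-j}\le m^{-j}$ and $m^{j\kappa}=2^j$. The mean value theorem gives

$$S(p)-S(q)\ge n^\kappa\sum_{j=1}^m\nu\,(2m^{-j})^{-\kappa}\,\varepsilon2^{-j}-1=n^\kappa\nu\,2^{-\kappa}m\varepsilon-1 .$$

As $n\to\infty$, $S_{N,\max}=N^\kappa-1\sim2n^\kappa$. Since $\nu2^{-\kappa}/2>1/6$, we get $\Omega_N(\delta)\ge m\varepsilon/6$ for large $n$. By i), $\omega_N(\delta)>0$.

Finally, $S(\pi_N(a))=(N-1)^\kappa a^\nu+(1-a)^\nu-1$. For large $n$ this gives

$$\omega_N(\delta)\le\delta\,\frac{N^\kappa+1}{N^\kappa-1}\le8\varepsilon .$$

The number $4+\ln\big(1/(8\varepsilon)\big)$ lies between $m$ and $2m\ln m$. Therefore

$$\Psi(\omega_N(\delta))\le\Psi(8\varepsilon)\le16\,m\varepsilon\le96\,\Omega_N(\delta).$$

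Letting $r\to\infty$ makes $\omega_N(\delta)$ arbitrarily small. ∎

**Proposition 6.**

Let $g$ be admissible, let $D$ be a monotone distance, and put

$$\rho(a,b)=\sup_{n\ge2}\frac{|g(a/n)-g(b/n)|}{g(1/n)} .$$

Then $S$ is $D$-stable if and only if

$$\lim_{\delta\to0}\ \sup\{\rho(a,b):\ a,b\ \delta\text{-close}\}=0 .$$

*Proof*

By Proposition 5 i), stability is equivalent to $\sup_N\omega_N(\delta)\to0$.

a) Suppose that $|a-b|\to0$ uniformly over $\delta$-close pairs as $\delta\to0$. We have

$$S(\pi_{n+1}(a))=g(1-a)+n\,g(a/n).$$

The function $g$ is uniformly continuous and $S_{N,\max}\ge2g(1/2)$. So $\omega_2(\delta)\to0$, and the contribution of $g(1-a)-g(1-b)$ tends to 0 uniformly in $N$. Since $g(x)/(1-x)$ is nondecreasing,

$$g(y)\le2g(1/n)\qquad(0\le y\le1/n\le1/2). \tag{8}$$

Thus $ng(1/n)\le S_{n+1,\max}\le3ng(1/n)$ for $n\ge2$, and the equivalence follows.

b) Otherwise there is $c>0$ such that, for every $\delta$, some $\delta$-close pair has $a-b\ge c$. Choose $n\ge2$ such that the admissible functions $g(x)$ and $F(x)=S(\pi_2(x))$ are both strictly increasing on $[0,1/n]$. By concavity,

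$$g(a/n)-g(b/n)\ge g(1/n)-g((1-c)/n)>0,$$

and the same holds for $F$. Since $a/n,b/n$ are $\delta$-close, both conditions of the proposition fail. ∎

Three observations make the criterion easy to apply. First, $\rho$ satisfies the triangle inequality. Second, $\rho(a,b)\le\rho(a,b')$ when $b'\le b\le a$ and $a$ is small, because $g$ increases near 0. Third,

$$\rho(a,b)\le2(1-b/a)\qquad(0\le b<a\le1). \tag{9}$$

To see (9), let $y<x\le1/2$. Concavity gives $g(y)\ge\frac yx\,g(x)$ and $g(x)\ge\frac{1-x}{1-y}\,g(y)\ge\frac yx\,g(y)$, and (8) concludes. Consequently, in case a) of the proof it suffices to test sequences of $\delta$-close pairs $b<a$ with $\delta\to0$ and $a\to0$.

**Proposition 7.**

Let $h$ be the function of Lemma 1.

i) For every monotone distance $D$,

$$\mathcal I(S_h,D)=\max_{g\text{ admissible}}\mathcal I(S_g,D)=1-\frac1{\lambda(D)} .$$

Thus all admissible entropies are $D$-stable if $\lambda(D)=1$, and $S_h$ is unstable in every other case.

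ii) For every $f$-divergence $D$, $\mathcal I(S_h,D)=1$.

iii) The entropy of [3], generated by $g_0$, is stable for the $f$-divergence with $f(x)=e^{x-1}+xe^{1/x-1}-x-1$.

*Proof*

i) The upper bound is a standard use of concavity. It is trivial if $\lambda(D)=\infty$, so let $\lambda>\lambda(D)$ be finite. For small $\delta$, all $\delta$-close $p,q$ satisfy $p_i\le\lambda q_i$ for every $i$. Then $q=p/\lambda+(1-1/\lambda)p'$ for some distribution $p'$, so $S(q)\ge S(p)/\lambda$. Hence $\Omega_N(\delta)\le1-1/\lambda$ for all $N$.

For the lower bound, let $1<\lambda<\lambda(D)$ and fix $\delta>0$. There are $\delta$-close numbers with $a>\lambda b$. For small $\beta>0$, the numbers

$$s=\frac{(\lambda-1)\beta}{a-b},\qquad c=\beta-sb$$

are nonnegative and have sum at most 1. So $sa+c=\lambda\beta$ and $sb+c=\beta$ are $\delta$-close.

Take $n=2^{k^2-k}$ and $N=n+1$. For large $k$, the distributions $\pi_N(2^{-k})$ and $\pi_N(2^{-k}/\lambda)$ are $\delta$-close. We have $1\le2^{k^2}/N\le2^k$ and $n/k!\to\infty$. By (1), for fixed $u\in[0,1]$,

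$$S_{N,\max}=\frac n{k!}\,(1+o(1)),\qquad S_h(\pi_N(2^{-k}u))=n\,h(2^{-k^2}u)+O(1)=\frac n{k!}\,(u+o(1)).$$

The choices $u=1$ and $u=1/\lambda$ give $\sup_N\Omega_N(\delta)\ge1-1/\lambda$. It remains to let $\lambda\to\lambda(D)$ in both bounds.

ii) For each $\lambda>1$, the divergence between $\pi_2(\lambda\beta)$ and $\pi_2(\beta)$ equals

$$\beta f(\lambda)+(1-\beta)\,f\Big(\frac{1-\lambda\beta}{1-\beta}\Big).$$

This tends to 0 with $\beta$, so $\lambda(D)=\infty$.

iii) The function $g_0$, with $g_0(0)=0$, is admissible by Lemma 2 of [3]. The divergence is symmetric, and $f(x)\ge e^{x-1}-x\ge(x-1)^2/(2e)$. So $\delta\to0$ forces $a-b\to0$, and we need only consider $\delta$-close pairs $b<a$ with $a\to0$ and $\delta\le1$.

Such pairs satisfy $b>0$ and $b\,(e^{a/b-1}-a/b)\le1$, whence $a/b=O(\ln(1/b))$. For $n\ge2$ we have $g_0(1/n)\ge c/(1+\ln n)$ with an absolute constant $c>0$, and

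$$|g_0(a/n)-g_0(b/n)|\le\frac{\pi\ln(a/b)}{(1+\ln n)\ln(1/b)} .$$

Thus $\rho(a,b)=O\big(\ln\ln(1/b)/\ln(1/b)\big)\to0$, and Proposition 6 applies. ∎

We illustrate the criterion with the symmetrized Rényi divergences

$$R_\alpha(p,q)=D_\alpha(p\|q)+D_\alpha(q\|p),\qquad D_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_ip_i^\alpha q_i^{1-\alpha},$$

the orders 1 and $\infty$ being defined by limits. It is known [11] that $D_\alpha$ obeys the data processing inequality, is nondecreasing in $\alpha$, and satisfies $D_\alpha(p\|q)\ge\frac\alpha2\|p-q\|_1^2$ for $0<\alpha\le1$.

**Corollary 8.**

Let $g$ be admissible. With all limits taken as $a\to0$:

i) for $0<\alpha<1$, $S$ is $R_\alpha$-stable if and only if $\rho(a,0)\to0$, which is also the condition for Lesche stability;

ii) $S$ is $R_1$-stable if and only if $\rho(a,e^{-1/a})\to0$;

iii) for $1<\alpha<\infty$, $S$ is $R_\alpha$-stable if and only if $\rho(a,a^2)\to0$;

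iv) $S$ is always $R_\infty$-stable.

Each of these four classes of entropies is strictly contained in the next.

*Proof*

We test sequences $b<a$ with $a\to0$, and write $R_\alpha$ for $R_\alpha(\pi_2(a),\pi_2(b))$.

i) Along every such sequence, including those with $b=0$, both $R_\alpha$ and the $\ell^1$ distance tend to 0. Moreover $\rho(a,b)\le\rho(a,0)$ for small $a$.

ii) Here $R_1\to0$ if and only if $a\ln(a/b)\to0$. This forces $b\ge e^{-1/a}$ eventually, which proves sufficiency. The pairs $(a,a^2)$ and $(a^2,e^{-1/a})$ both have $R_1\to0$, so the triangle inequality proves necessity.

iii) Here $R_\alpha\to0$ if and only if $a^\alpha b^{1-\alpha}\to0$. Choose an integer $j$ with $2^{1/j}<\alpha/(\alpha-1)<2^j$. If $R_\alpha\to0$, then $b\ge a^{2^j}$ eventually, and $j$ successive squarings prove sufficiency. The pairs $(a,a^{2^{1/j}})$ have $R_\alpha\to0$, and $j$ such steps lead from $a$ to $a^2$. This proves necessity.

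iv) We have $\lambda(R_\infty)=1$, so Proposition 7 i) applies.

The inclusions follow from $0<e^{-1/a}<a^2$ for small $a$. For strictness, let $\sigma(y)$ be $e^{-1/y}$ or $y^2$. In both cases $\sigma(a/n)\le\sigma(a)/n$. By (8), if $g(\sigma(y))/g(y)\to1$ as $y\to0$, then $\rho(a,\sigma(a))\to0$. The next two examples are increasing and concave near 0, and are continued affinely to $g(1)=0$.

Let $x_1=1/2$ and $x_{k+1}=e^{-1/x_k}$, and let $g$ interpolate $g(x_k)=1/k$ affinely for large $k$. Then $g(e^{-1/y})/g(y)\to1$, so $g$ is in class ii). It is not in class i), since $g(a/n)/g(1/n)\to1$ as $n\to\infty$ for each $a\in\,]0,1]$.

Let $g(x)=1/\ln\ln(1/x)$ near 0. Then $g(y^2)/g(y)\to1$, so $g$ is in class iii). It is not in class ii), since

$$\rho(1/n,e^{-n})\ge\frac{g(n^{-2})-g(e^{-n}/n)}{g(1/n)}\longrightarrow1 .$$

Finally, for $1<\alpha<\infty$ the pairs $(a,a^{2^{1/j}})$ show that $\lambda(R_\alpha)=\infty$. By Proposition 7 i), $h$ is not in class iii). ∎

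To conclude, a data-processing distance makes every concave trace-form entropy stable only if it controls each probability in relative terms, and the single analytic function $h$ detects every failure of this property. For a given admissible entropy and a given monotone distance, stability is decided by the function $\rho$ and by the values of the distance on two-state systems.

We remark that Propositions 5 i), 6 and 7 i) carry over to quantum states, with the same constants, by the usual reduction to the classical case (compare [7]). Let $D$ be defined on pairs of density matrices, vanish on equal pairs and be nonincreasing under quantum channels. Let $S(X)=\operatorname{Tr}g(X)$, and suppose that $S(X)\ge S(Y)$. Measuring both states in an eigenbasis of $Y$ produces distributions $p,q$, which are $\delta$-close whenever $X,Y$ are. We have $S(q)=S(Y)$, and $S(p)\ge S(X)$ by Jensen's inequality. Hence the quantum modulus $\Omega_N(\delta)$ equals the modulus for the restriction of $D$ to diagonal matrices, which is a monotone distance.
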